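# DUELING ON REPLAY: THE OPTIMAL NUMBER OF PASSES FOR BEST-ARM IDENTIFICATION WITH ADVERSARIAL CONVEX PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference data are usually collected in order to deploy one decision for a whole population. We consider $T$ users with arbitrary convex Lipschitz losses in $d$ dimensions. They arrive in an adversarial order and answer one Bradley–Terry comparison per visit. Low regret does not reveal the best arm for such a population, so we allow $K$ passes over the users and determine the minimax error in two regimes.

In high dimension the error is $\Theta(1/K)$. It is attained by online gradient descent with one price vector per user, and it improves quadratically on the classical $O(1/\sqrt K)$ guarantee for incremental subgradient methods. In every fixed dimension $d\ge2$ the error is
$$\tilde\Theta\Big(T^{-\frac12\left(1-\left(\frac d{d+4}\right)^K\right)}\Big)$$
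for $K\le\log T$, with no smoothness or strong convexity assumption. Consequently $(1+o(1))\log\log T/\log(1+4/d)$ passes are necessary and sufficient for error $\tilde O(T^{-1/2})$. The lower bounds hold for fully adaptive learners. We extend the results to batched comparisons and top-$m$ rankings.

## 1 INTRODUCTION

Reinforcement learning from human feedback ends with a single model being deployed. The people who supply the comparisons disagree, and the designer rarely controls the order in which they appear. *Dueling in the Dark* (Anonymous, n.d.) models this by adversarially changing utilities, observed through duels, batches of duels or partial rankings. It poses two objectives: low regret, and identification of the best arm in hindsight. It treats linear utilities, leaves nonlinear ones open, and in its Remark 2 derives the second objective from the first by averaging the arms played.

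That step fails when utilities change (Rem. 1). For convex losses the failure is intrinsic, since any one-pass method needs exponentially many users in $d$ to reach a small constant error (Thm. 5). Late users decide where the optimum lies, and by then the early users have left. The natural remedy is to go through the same users again. We determine what each further pass is worth.

**Limitations of Existing Approaches.** Adversarial convex losses admit regret $O(T^{3/4})$ from duels (Lu et al., 2026) and $\tilde O(d^{3/2}\sqrt T)$ from function values (Bakhtiari et al., 2026). Neither guarantee names a good arm. Adversarial best-arm identification has been studied for finite and linear bandits (Abbasi-Yadkori et al., 2018; Xiong et al., 2023; Maynard-Zhang et al., 2026), where a fixed design estimates the whole average loss.

For convex losses visited in a fixed order, the incremental subgradient method guarantees error $O(1/\sqrt K)$ (Nedić & Bertsekas, 2001). The rate $1/K$ is known given proximal oracles (Woodworth & Srebro, 2016) or many subgradient calls to each loss per pass (Scaman et al., 2018; Lan et al., 2020). Our learner has one noisy bit per loss per pass.

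The closest work in fixed dimension is that of Duchi et al. (2018), who optimize a *single* function using $K$ *non-adaptive* batches of noisy queries. Exponents of our form and the threshold $d\log\log T$ appear there, with the ratio $d/(d+4)$ for smooth strongly convex functions and $d/(d+2)$ for Lipschitz ones. Their lower bounds do not apply to learners that adapt within a pass. Reaching the ratio $d/(d+4)$ for all convex losses requires using that adaptivity.

### 1.1 Contributions

Write $\alpha_K=\frac12\big(1-(\frac d{d+4})^K\big)$. For one duel per visit on the unit ball, we prove the following.

| Regime | Minimax error | Optimal number of passes |
|---|---|---|
| $d\ge CK^3\log T$ and $T\ge d^2K^3$ | $\Theta(1/K)$ | $\Theta(1/\epsilon)$ for error $\epsilon$ |
| fixed $d\ge2$ and $K\le\log T$ | $\tilde\Theta(T^{-\alpha_K})$ | $\sim\frac{\log\log T}{\log(1+4/d)}$ for error $\tilde O(T^{-1/2})$ |

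**Key Contributions.**

1. **A conversion from regret to a best arm.** With suitable prices added to the losses, the average of the arms played does converge to the best arm (Thm. 1).
2. **The smooth rate without smoothness.** An adaptive design follows the curvature of the users seen so far and attains the exponent $\alpha_K$ for all convex Lipschitz losses (Thm. 4).
3. **Performance limits.** Thms. 2 and 5 match these guarantees. The second holds even for smooth losses with condition number 3.

**Additional Contributions.** In fixed dimension, a batch of $B$ duels replaces $T$ by $BT$. A top-$m$ ranking replaces $T$ by $mT$, whatever the number of arms shown (Thm. 7).

## 2 PROBLEM SETUP

**Notation.** $\mathcal B_d(r)$ is the centered Euclidean ball of radius $r$, and $\mathcal B=\mathcal B_d(1)$. The sigmoid is $\sigma(z)=1/(1+e^{-z})$. The letter $C$ denotes absolute constants, and $O_d$ hides constants depending only on $d$.

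### 2.1 Problem: Adversarial Convex Dueling with Replay

Let $\mathcal D\subseteq\mathcal B$ be a convex body. An adversary fixes convex 1-Lipschitz losses $f_1,\dots,f_T$ on $\mathcal D$, where $T\ge3$. The learner makes $K<T$ passes, each visiting users $1,\dots,T$ in order. At each visit it chooses $a,b\in\mathcal D$, using everything observed so far. Arm $a$ wins with probability $\sigma(f_t(b)-f_t(a))$.

We record $\xi=2$ if $a$ wins and $\xi=-2$ otherwise. Then
$$\mathbf E\xi=\phi(f_t(b)-f_t(a)),\qquad \phi(z)=2\tanh(z/2)=z+\psi(z),\qquad|\psi'(z)|\le z^2/4.\tag{1}$$

**Objective: Best-Arm Identification.** Let $F=\frac1T\sum_tf_t$, and fix a minimizer $x^*$. The learner outputs $\hat x\in\mathcal D$ and incurs
$$\mathrm{Err}=\mathbf EF(\hat x)-F(x^*).$$
For $K=1$ and linear losses, this corresponds to Objective-II of Anonymous (n.d.).

**Remark 1 (Averaging fails).** On $[-1,1]$, let $f_t(x)=x/2$ in the first half of the rounds and $f_t(x)=-x$ in the second. Playing $-1$ for $3T/4$ rounds and then $+1$, as follow-the-leader does, has zero regret. The average arm is $-1/2$, and its error is $3/8$.

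### 2.2 Problem Setup: Batched and Ranking Feedback

In the *$B$-batched* model, a visit consists of $B$ independent duels chosen together.

In the *top-$m$* model, the learner lists between $m+1$ and $k$ arms, with repetitions allowed. The user picks $m$ entries successively without replacement, each with probability proportional to $e^{-f_t}$.

We assume $B,m\le T$. Secs. 3 and 4 are stated for general $B$, and $B=1$ is the dueling case.

## 3 HIGH DIMENSION: A GRADIENT ALGORITHM WITH ERROR $1/K$

**Algorithm description.** Progressive hedging (Rockafellar & Wets, 1991) gives each loss its own copy of the decision and uses prices to make the copies agree. It needs a proximal step for every loss, which one comparison cannot supply.

However, the analysis can be arranged to use the optimality of those steps only on average over users, and only against one common comparator. That requirement is a regret bound. A single online learner running through the users can therefore replace all the proximal steps.

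*Replay-OGD* (Alg. 1, App. A.1) runs online gradient descent on
$$f_t(x)+q_t^\top x+\tfrac12\|x-z\|^2.$$
Here $z$ is the mean iterate of the previous pass. The price $q_t$ accumulates the differences between the iterates shown to user $t$ and the pass means. The output is the average of all iterates.

**Theorem 1 (Error Analysis of Alg. 1).** *If $\mathcal B_d(r)\subseteq\mathcal D$, then Replay-OGD has*
$$\mathrm{Err}\le C\left(\frac1K+\Big(\frac{d^2}{r^2BKT}\Big)^{1/4}\right).$$
*Each visit takes $O(Bd)$ arithmetic operations and one projection onto $\mathcal D$.*

**Theorem 2 (Lower Bound in High Dimension).** *Let $\mathcal D=\mathcal B$ and $d\ge CK^3\log T$. Every learner has $\mathrm{Err}\ge1/(36K)$ on some sequence whose loss changes only once.*

**Corollary 3 (Pass Complexity).** *Let $\mathcal D=\mathcal B$, $B=1$ and $\epsilon\in(0,1)$. Error $\epsilon$ is attainable in $O(1/\epsilon)$ passes if $T\ge Cd^2\epsilon^{-3}$. It requires at least $1/(36\epsilon)$ passes if $d\ge C\epsilon^{-3}\log T$.*

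**Remark 2 (Exact subgradients).** Given one exact subgradient per visit, Alg. 1 is deterministic. The same proof then gives error $O(1/K)$ for every $K<T$, in any dimension.

## 4 FIXED DIMENSION: THE EXACT EXPONENT FOR EVERY $K$

**Algorithm description.** *Replay-Zoom* maintains an ellipsoid near $x^*$ on which $F\le F(x^*)+\Delta$. Each pass (Alg. 2, App. B.1) reduces $\Delta$ to $O(\epsilon\Delta)$.

The learner cannot yet know which candidate arms will matter, so it estimates the average loss at all of them. For a candidate $x$, it pools comparisons from a symmetric region around $x$ on which the cumulative loss so far is nearly linear. Curvature accumulates and never cancels, so these regions only need to shrink. This controls the pooling bias.

After candidates with steep slopes are discarded, only $O_d(\epsilon^{-d/2})$ essentially different regions remain. A pass therefore needs $BT\approx\epsilon^{-d/2}(\epsilon\Delta)^{-2}$. Iterating this relation gives $\alpha_K$.

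The count of regions draws on Dudley's (1974) approximation of convex bodies, on Macbeath regions as used by Arya et al. (2017), and on Caffarelli's (1992) centered sections. Simchowitz et al. (2018) use second differences to guide the sampling of one fixed univariate convex function.

**Theorem 4 (Error Analysis of Replay-Zoom).** *For $d\ge2$ and every convex body $\mathcal D\subseteq\mathcal B$,*
$$\mathrm{Err}\le O_d\big((\log T)^{O(d)}\big)\cdot(BT)^{-\alpha_K}.$$

**Remark 3 (The nonlinear link).** Win probabilities averaged over different users need not reflect average utility; see Aiyer & Shao (2026). Lem. 8 reduces this bias to a small multiple of the curvature of the loss, which the algorithm already controls.

**Theorem 5 (Lower Bound for Every $d$ and $K$).** *Let $\mathcal D=\mathcal B$. For every learner there is a sequence with $\frac14I\preceq\nabla^2f_t\preceq\frac34I$ on which*
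$$\mathrm{Err}\ge(CK)^{-3-\min\{2K,\,d/2\}}\,(BT)^{-\alpha_K}.$$

**Corollary 6 (Passes for the Parametric Rate).** *Fix $d\ge2$ and a sufficiently large $A=A(d)$. Let $\mathcal D=\mathcal B$ and $B=1$. As $T\to\infty$, the least $K$ for which worst-case error $(\log T)^A/\sqrt T$ is attainable equals*
$$(1+o(1))\,\frac{\log\log T}{\log(1+4/d)}.$$

## 5 RANKING FEEDBACK

**Theorem 7 (Top-$m$ Feedback).** *Thms. 1, 2, 4 and 5 hold in the top-$m$ model with $m$ in place of $B$. In Thm. 2, the dimension condition becomes $d\ge CK^3\log(kT)$.*

*Proof.* A list of $m+1$ arms is ranked completely. The ranking has the law obtained by sorting the values $-f_t$ after adding independent Gumbel noise. Disjoint pairs in the list therefore give $\lceil m/2\rceil$ independent duels, and the upper bounds follow. The proofs of the lower bounds cover both feedback models. ∎

**Remark 4.** The fixed-dimension bounds do not depend on $k$. They also keep improving beyond $m=d$, where the regret bounds stated by Anonymous (n.d.) saturate.

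## 6 CONCLUSION

Under adversarial convex preferences, finding the best arm efficiently requires revisiting users. We determined the value of these visits up to constants in high dimension, and up to logarithms in fixed dimension.

**Future Work.** Our bounds do not determine the error when $K\gg d^{1/3}$ and $T$ is polynomial in $d$. Thm. 4 excludes $d=1$, and its algorithm is not efficient in $d$.

## REFERENCES

Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*, 2018.

S. Aiyer, H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

Anonymous. Dueling in the dark: An efficient and optimal mirror descent approach for online convex optimization with adversarial preferences. Manuscript, n.d.

Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

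S. Arya, G. da Fonseca, D. Mount. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.*, 2017.

A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

L. Caffarelli. Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.*, 1992.

J. Duchi, F. Ruan, C. Yun. Minimax bounds on stochastic batched convex optimization. *COLT*, 2018.

R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

A. Flaxman, A. Kalai, B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.

G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.*, 2020.

G. H. Low, V. Kliuchnikov, N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. Preprint, 2019.

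Y. Lu, H. Jadav, M. Pedramfar, R. Singh, V. Aggarwal. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.

L. Maynard-Zhang, Z. Xiong, K. Jamieson, M. Fazel. On the complexity of best-arm identification in non-stationary linear bandits. arXiv:2603.10346, 2026.

A. Nedić, D. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.*, 2001.

R. T. Rockafellar, R. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.*, 1991.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

M. Simchowitz, K. Jamieson, J. Suchow, T. Griffiths. Adaptive sampling for convex regression. arXiv:1808.04523, 2018.

B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Z. Xiong, R. Camilleri, M. Fazel, L. Jain, K. Jamieson. A/B testing and best-arm identification for linear bandits with robustness to non-stationarity. arXiv:2307.15154, 2023.

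# SUPPLEMENTARY MATERIAL

The classical facts (F1)–(F7) are stated in App. C.

## A APPENDIX FOR SEC. 3

### A.1 Replay-OGD: Algorithm Pseudocode

Set
$$\delta=\Big(\frac{d^2}{r^2BKT}\Big)^{1/4},\qquad G^2=8+\frac{d^2}{B\delta^2r^2},\qquad\eta=\frac1{12G\sqrt{KT}}.$$
We may assume $\delta<1$, since the error never exceeds 2.

**Algorithm 1.** Start with $x=0$, $z^0=0$ and $q^0_t=0$ for all $t$. In pass $j=1,\dots,K$:

1. For $t=1,\dots,T$:
   - Set $x_t^j=x$.
   - For each of $B$ independent uniform unit vectors $u$, duel $a=(1-\delta)x-\delta ru$ against $b=(1-\delta)x+\delta ru$.
   - Let $g_t^j$ be the mean of the $B$ vectors $\frac{(1-\delta)d}{2\delta r}\xi u$.
   - Update $x\leftarrow\Pi_{\mathcal D}\big(x-\eta(g_t^j+q_t^{j-1}+x-z^{j-1})\big)$.
2. Set $z^j=\frac1T\sum_tx_t^j$ and $q_t^j=q_t^{j-1}+x_t^j-z^j$.

Output $\hat x=\frac1K\sum_jz^j$.

### A.2 Error Analysis: Proof of Thm. 1

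**Gradient estimation.** This step follows Flaxman et al. (2005) and Lu et al. (2026). Let $\tilde f_t(x)=\mathbf Ef_t((1-\delta)x+\delta rV)$, with $V$ uniform on $\mathcal B$. This function is convex, 1-Lipschitz and within $2\delta$ of $f_t$.

Put $e(v)=f_t((1-\delta)x+\delta rv)-f_t((1-\delta)x-\delta rv)$. By (F2),
$$\frac{(1-\delta)d}{2\delta r}\mathbf E[e(u)u]=\nabla\tilde f_t(x).$$
By (1), $\psi\circ e$ is $2(\delta r)^3$-Lipschitz on $\mathcal B$. Applying (F2) to it shows that the conditional mean of $g_t^j$ is within $\delta^2$ of $\nabla\tilde f_t(x_t^j)$. Each of the $B$ independent vectors has norm at most $d/(\delta r)$, so $\mathbf E\|g_t^j\|^2\le G^2-4$.

**Regret.** For sequences of $T$ vectors, use the inner product $\langle\mathbf x,\mathbf y\rangle=\frac1T\sum_tx_t^\top y_t$ and its norm. Identify a vector with the constant sequence. Let $\tilde x$ minimize $\tilde F=\frac1T\sum_t\tilde f_t$ on $\mathcal D$. For $\ell\le K$, (F1) gives
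$$\sum_{j\le\ell}\langle\mathbf g^j+\mathbf q^{j-1}+\mathbf x^j-z^{j-1},\,\mathbf x^j-\tilde x\rangle\le\frac1{2\eta T}+\frac{3\eta}2\sum_{j\le\ell}\big(\|\mathbf g^j\|^2+4+\|\mathbf q^{j-1}\|^2\big).\tag{2}$$

**Price terms.** Each $\mathbf q^j$ has mean zero, so it is orthogonal to constant sequences. Moreover,
$$\mathbf q^{j-1}+\mathbf x^j-z^{j-1}=\mathbf q^j+(z^j-z^{j-1}),\qquad\mathbf x^j-\tilde x=(\mathbf q^j-\mathbf q^{j-1})+(z^j-\tilde x).$$
The inner product of these two sequences is at least
$$\tfrac12\big(\|\mathbf q^j\|^2-\|\mathbf q^{j-1}\|^2\big)+\tfrac12\big(\|z^j-\tilde x\|^2-\|z^{j-1}-\tilde x\|^2\big).$$
Its sum over $j\le\ell$ is therefore at least $\frac12\|\mathbf q^\ell\|^2-\frac12$.

**Loss terms.** Let $\hat x_\ell=\frac1\ell\sum_{j\le\ell}z^j$. Then $\frac1\ell\sum_{j\le\ell}x_t^j=\hat x_\ell+q_t^\ell/\ell$. Convexity and the Lipschitz bound give
$$\sum_{j\le\ell}\frac1T\sum_t\tilde f_t(x_t^j)\ge\ell\tilde F(\hat x_\ell)-\|\mathbf q^\ell\|\ge\ell\tilde F(\hat x_\ell)-1-\tfrac14\|\mathbf q^\ell\|^2.$$
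Also $\mathbf E\,g_t^{j\top}(x_t^j-\tilde x)\ge\mathbf E\tilde f_t(x_t^j)-\tilde f_t(\tilde x)-2\delta^2$.

**Conclusion.** Let $M=\max_{j\le K}\mathbf E\|\mathbf q^j\|^2$, which is finite. Since $K<T$, we have $\frac32\eta K\le\frac18$. Taking expectations in (2) yields
$$\ell\,\big(\mathbf E\tilde F(\hat x_\ell)-\tilde F(\tilde x)\big)+\tfrac14\mathbf E\|\mathbf q^\ell\|^2\le W+\tfrac18M,$$
where $W=\frac32+2K\delta^2+\frac1{2\eta T}+\frac32\eta KG^2$.

The first term on the left is nonnegative, so $M\le8W$. Taking $\ell=K$,
$$\mathrm{Err}\le\frac{2W}K+4\delta\le\frac3K+8\delta+\frac{13G}{\sqrt{KT}}.$$
Finally, $G/\sqrt{KT}\le\sqrt8/K+\delta$. ∎

For Rem. 2, use $\tilde f_t=f_t$, $\delta=0$ and $G^2=5$.

### A.3 Lower Bound: Proof of Thm. 2

We use the alternating chain of Arjevani & Shamir (2015) and Woodworth & Srebro (2016).

Let $n=2K+1$ and $\theta=1/(4n^{3/2})$. Draw a uniformly random orthonormal frame $v_1,\dots,v_n$. Put $s_0=n^{-1/2}$, $s_i(x)=v_i^\top x$, and
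$$\ell_i(x)=\big(|s_{i-1}(x)-s_i(x)|-\theta\big)_+,\qquad1\le i\le n.$$
The first $\lceil T/2\rceil$ users have loss $n^{-1/2}\sum_{i\text{ odd}}\ell_i$. The others have loss $n^{-1/2}\sum_{i\text{ even}}\ell_i$. Each sum involves each $v_i$ at most once, so both losses are 1-Lipschitz. Both vanish at the unit vector $n^{-1/2}\sum_iv_i$.

Number the half-passes $j=1,\dots,2K$. Consider the truncated game in which the terms $\ell_i$ with $i>j$ are deleted during half-pass $j$. In that game, the queries of half-pass $j$ depend on the frame only through $v_1,\dots,v_j$. Given these vectors, each later $v_i$ is uniform on the unit sphere of their orthogonal complement.

By (F7) and a union bound over the arms shown, the dimension condition ensures that the following hold together with probability at least $1/2$:

- Every arm $x$ shown in half-pass $j$ has $|v_i^\top x|<\theta/2$ for all $i>j$.
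- The output has $|v_n^\top\hat x|<\theta/2$.

By parity, a deleted term has $i\ge j+2$. On the above event, it vanishes at every arm shown. The true and truncated games, run with the same randomness, then coincide. Each group contains at least a third of the users, so on this event
$$F(\hat x)\ge\frac1{3\sqrt n}\Big(\frac1{\sqrt n}-\frac\theta2-n\theta\Big)\ge\frac1{6n}.$$
Some frame therefore gives $\mathrm{Err}\ge1/(12n)\ge1/(36K)$. ∎

Corollary 3 follows by substitution in Thms. 1 and 2.

## B APPENDIX FOR SEC. 4

### B.1 Replay-Zoom: Algorithm Pseudocode

We first turn a duel into an estimate of a loss difference. The method is Richardson extrapolation with well-conditioned nodes, an idea also used by Low et al. (2019). Put
$$\gamma_f(a,b)=f(a)+f(b)-2f\big(\tfrac{a+b}2\big),\qquad L=\lceil\log_2(8T)\rceil.$$

**Lemma 8 (Difference Estimation).** *Let $a,b\in\mathcal D$, and let $n\ge4L^2$ be an integer. One duel with a user of loss $f$ yields $Y$ such that $|Y|\le16L^2n$ and*
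$$|\mathbf EY-(f(b)-f(a))|\le\frac1T+\frac{\|b-a\|^2}{n^2}\gamma_f(a,b).$$

*Proof.* Consider the nodes $n/l$ for integers $n\le l\le4L^2n$. Every point of $[0,1]$ is within $1/(4L^2)$ of a node. By (F5), every polynomial $P$ of degree at most $L$ satisfies $\max_{[0,1]}|P|\le2\max_l|P(n/l)|$. By Hahn–Banach, there are weights with $\|c\|_1\le2$ and $\sum_lc_lP(n/l)=P(0)$ for all such $P$.

Choose $l$ with probability $|c_l|/\|c\|_1$. Cut $[a,b]$ into $l$ equal pieces and duel the endpoints of a uniformly chosen piece. Return $Y=\|c\|_1\operatorname{sign}(c_l)\,l\,\xi$. If $z_{l,i}$ is the increment of $f$ on piece $i$, then
$$\mathbf EY=\sum_lc_l\sum_i\phi(z_{l,i}).$$

Let $z=f(b)-f(a)$. The chord minus $f$ is concave and vanishes at $a$ and $b$. Its maximum is therefore at most $\gamma_f(a,b)$, and its total variation is at most $2\gamma_f(a,b)$. By (1),
$$\Big|\sum_i\phi(z_{l,i})-l\phi(z/l)\Big|\le\frac{\|b-a\|^2}{4l^2}\sum_i|z_{l,i}-z/l|\le\frac{\|b-a\|^2}{2n^2}\gamma_f(a,b).$$

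Since $|\phi|\le2$ on the complex unit disc, its Taylor coefficients are at most 2 in absolute value. As $|z|\le2$, the quantity $l\phi(z/l)$ is within $4\cdot2^{-L}$ of a polynomial in $1/l$ of degree at most $L$ with constant term $z$. Thus $|\sum_lc_l\,l\phi(z/l)-z|\le8\cdot2^{-L}\le1/T$. ∎

Call $(E,\Delta)$ a *bracket* if

- $E=c+A\mathcal B$ is a full-dimensional ellipsoid contained in $\mathcal D$,
- $F\le F(x^*)+\Delta$ on $E$, and
- $x^*\in c+3dA\mathcal B$.

**Proposition 9 (One Pass).** *Let $d\ge2$. There is $\Gamma=O_d((\log T)^{O(d)})$, $\Gamma\ge1$, with the following property. Suppose $(E,\Delta)$ is a bracket, $\Delta\le2$, $\epsilon\le1/12$, and*
$$BT\ge\Gamma\epsilon^{-d/2}(\epsilon\Delta)^{-2}.$$
*Then Alg. 2 returns a bracket $(E',12\epsilon\Delta)$ with probability at least $1-T^{-2}$.*

**Notations.** Change coordinates so that $E=\mathcal B$. Then $\|x^*\|\le R:=3d$. Distances do not decrease under this change, so Lem. 8 remains valid. Put
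$$\omega=\frac1{T\Delta},\qquad h_t=\omega f_t,\qquad H_t=\sum_{s\le t}h_s.$$
Thus $H_T\le H_T(x^*)+1$ on $\mathcal B$. Define
$$\rho=\frac\epsilon4,\qquad\Diamond=\operatorname{conv}\{\pm\rho e_i\},\qquad\mathcal L=\frac\rho{32d}\mathbb Z^d,\qquad N=\lceil\log_2\epsilon^{-1/2}\rceil,$$
$$\zeta=\frac\epsilon{C_1(N+1)},\qquad\Lambda=1+\log_2\frac{\operatorname{vol}\mathcal B}{\operatorname{vol}\Diamond},\qquad\lambda=\frac1{60\Lambda}.$$
The constant $C_1=C_1(d)\ge4$ is fixed in App. B.3.

Since $B\le T$, the hypothesis gives $\epsilon\ge1/(2T)$, so $N,\Lambda=O_d(\log T)$. For large enough $\Gamma$, it also gives $\omega\le\zeta$. We write $\lesssim$ to hide factors $O_d((\log T)^{O(d)})$.

To *probe* a segment $(a,b)$, apply Lem. 8 with $n=\max\{4L^2,\lceil\|b-a\|/\sqrt\zeta\rceil\}$. The outcome satisfies
$$|Y|\le w(a,b):=16L^2n\lesssim1+\|b-a\|/\sqrt\epsilon.$$

For $0\le i\le N$, let $a_i(x)$ be a point of $(2^{-i}/d)\mathbb Z^d$ nearest to $(1-2^{-i})x$. Then $a_0(x)=0$ and $a_i(x)\in\operatorname{conv}(\{x\}\cup\mathcal B)$.

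**Algorithm 2 (one pass).** The initial *live* points are the $x\in\mathcal L$ with $\|x\|\le R$ and $x+2\Diamond\subseteq\mathcal D$. For each, set
$$V_0(x)=\{v\in\mathcal L:\|v\|\le\sqrt\epsilon,\ x\pm2v\in\mathcal D\}.$$
Throughout, $\mathcal C_t(x)=\operatorname{conv}V_t(x)$. All counters start at zero. For $t=1,\dots,T$:

1. The following counters are *active*. Each has a law $\kappa$ on segments, where $U,U'$ are independent and uniform on $\lambda\mathcal C_{t-1}(x)$.
   - For live $x$ and $v\in V_{t-1}(x)$, the counter $A(x,v)$ has the law of $(x+U,\ x+v+U')$.
   - For live $x$, the counter $A'(x)$ has the law of $(a_N(x),\ x+U)$.
   - Each distinct *edge* $(a_{i-1}(x),a_i(x))$ of an initially live $x$ has a counter whose law is the point mass at that edge.
2. Let $\nu$ be the least measure dominating $w^2\kappa$ for all active counters, and let $Z$ be its mass. Abort if $Z$ exceeds the bound $\bar Z$ of Lem. 12.
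3. Draw $B$ independent segments from $\nu/Z$ and probe them. For each outcome, add $\frac\omega BYZ\frac{d\kappa}{d\nu}(a,b)$ to every active counter.
4. For live $x$, set $V_t(x)=\{v\in V_{t-1}(x):A(x,v)+A(x,-v)\le5\epsilon\}$.
5. Keep $x$ live exactly when, for every $i$,
$$\rho e_i\in V_t(x)\quad\text{and}\quad|A(x,\rho e_i)-A(0,\rho e_i)|\le6R\epsilon.$$
Abort if $0$ is no longer live.

At the end, let $\hat H(x)$ be $A'(x)$ plus the $N$ edge counters of $x$. Return the John ellipsoid $E'$ of
$$\mathcal S=\operatorname{conv}\{x\text{ live}:\hat H(x)\le\min_{\text{live}}\hat H+6\epsilon\}.$$
If the pass aborts or $\mathcal S$ has empty interior, the learner outputs an arbitrary arm.

### B.2 Key Lemmas for Thm. 4

**Concentration.** Since $d\kappa/d\nu\le w^{-2}$, each increment in Step 3 is at most $\omega\bar Z/B$ in absolute value. Its conditional second moment is at most $\omega^2\bar Z/B^2$. By (F6), the probability that a given counter ever differs by more than $\zeta$ from the sum of its conditional means is at most
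$$2\exp\big(-BT(\zeta\Delta)^2/(3\bar Z)\big).$$
There are $O_d(T^{2d})$ counters, and $\bar Z\lesssim\epsilon^{-d/2}$. For a suitable $\Gamma$, the total failure probability is thus at most $T^{-2}$.

We work on the complementary event from now on. By Lem. 8 and $\omega\le\zeta$, a counter updated with laws $\kappa_1,\dots,\kappa_t$ satisfies
$$\Big|\text{counter}-\sum_{s\le t}\mathbf E_{\kappa_s}[h_s(b)-h_s(a)]\Big|\le2\zeta+\zeta\sum_{s\le t}\mathbf E_{\kappa_s}\gamma_{h_s}(a,b).\tag{3}$$

Fix $x$. Choose $p_s(x)\in\partial h_s(x)$, and let $P_t(x)=\sum_{s\le t}p_s(x)$. Define
$$G_s(v)=h_s(x+v)+h_s(x-v)-2h_s(x),\qquad J_t=\sum_{s\le t}G_s,$$
$$g_s(v)=h_s(x+v)-h_s(x)-p_s(x)^\top v.$$
The function $G_s$ is even and convex, with $G_s(0)=0$. Wherever the terms are defined,
$$0\le g_s\le G_s\le4\omega\le\epsilon,\qquad\gamma_{h_s}(x+u,x+v)\le g_s(u)+g_s(v).\tag{4}$$
With $U_s$ uniform on the symmetric set $\lambda\mathcal C_{s-1}(x)$, put
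$$\tilde J_t(v)=\sum_{s\le t}\mathbf EG_s(v+U_s),\qquad b_t=\sum_{s\le t}\mathbf EG_s(2U_s).$$
These expectations are over $U_s$ only. Convexity gives
$$J_t(v)\le\tilde J_t(v)\le\tfrac12J_t(2v)+\tfrac12b_t.\tag{5}$$

**Lemma 10 (Local Accuracy).** *Suppose $x$ is live at the start of round $t$. After Step 4 of that round:*

*(a) $b_t\le\epsilon$.*

*(b) $J_t\le14\epsilon$ on $\mathcal C_t(x)$.*

*(c) Every $v\in V_0(x)$ with $J_t(2v)\le4\epsilon$ belongs to $V_t(x)$.*

*(d) $|A(x,v)-P_t(x)^\top v|\le15\epsilon$ for $v\in V_t(x)$.*

*Proof.* We use induction on $t$. By (b) at earlier rounds and (4), $J_s\le15\epsilon$ on $\mathcal C_{s-1}$ for every $s\le t$.

The sets $\mathcal C_{s-1}$ decrease and lie between $\Diamond$ and $\mathcal B$. Split $\{1,\dots,t\}$ into at most $\Lambda$ intervals, on each of which their volumes vary by at most a factor of 2. If the interval $I$ starts at $s_0$, then
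$$\sum_{s\in I}\frac1{\operatorname{vol}\mathcal C_{s-1}}\int_{\mathcal C_{s-1}}G_s\le\frac2{\operatorname{vol}\mathcal C_{s_0-1}}\int_{\mathcal C_{s_0-1}}\sum_{s\in I:\,v\in\mathcal C_{s-1}}G_s(v)\,dv\le30\epsilon.$$
Indeed, the inner sum is at most $J_s(v)$ at its last index $s$. Since $G_s(2\lambda v)\le2\lambda G_s(v)$, we get $b_t\le60\lambda\Lambda\epsilon=\epsilon$. This proves (a), and (5) gives $\tilde J_t(0)\le\epsilon/2$.

For $v\in V_{t-1}$, let $\hat J=A(x,v)+A(x,-v)$. Symmetry of $U_s$, (3) and (4) give
$$|\hat J-\tilde J_t(v)+\tilde J_t(0)|\le\epsilon+\tfrac12\big(\tilde J_t(v)+\tilde J_t(0)\big).$$
With (5), this yields
$$\tfrac12\tilde J_t(v)-2\epsilon\le\hat J\le\tfrac34J_t(2v)+2\epsilon.$$
A surviving $v$ therefore has $J_t(v)\le\tilde J_t(v)\le14\epsilon$, and (b) follows by convexity. The upper bound and monotonicity of $J_t$ in $t$ give (c).

For (d), the sum on the left of (3) equals $P_t(x)^\top v+\sum_s\mathbf E[g_s(v+U_s)-g_s(U_s)]$. The last sum has absolute value at most $14\epsilon$. The right side of (3) is at most $\epsilon$, since $\zeta\le\epsilon/4\le1/48$. ∎

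Call $x\in\mathcal L$ *good* if $\|x-(1-\tau)x^*\|\le\tau/2$ for some $\tau\in\{\epsilon,2\epsilon\}$.

**Lemma 11 (Good Points Survive).** *The origin and all good points are initially live and are never discarded. Good points satisfy $H_T(x)\le H_T(x^*)+2\epsilon$.*

*Proof.* At the origin, $J_T\le2$ on $\mathcal B$ and $\|P_T(0)\|\le1$. Thus $J_T(2\rho e_i)\le\epsilon$, and Lem. 10(c) keeps the origin live.

The ball $(1-\tau)x^*+\tau\mathcal B$ lies in $\mathcal D$, and $H_T\le H_T(x^*)+\tau$ on it. It contains the ball of radius $\tau/2\ge2\rho$ about a good point $x$. Hence $x$ is initially live, $\|P_T(x)\|\le2$, and $J_T(2\rho e_i)\le4\epsilon$ at $x$. So the vectors $\rho e_i$ survive.

Let $Q_t=P_t(x)-P_t(0)$. Subgradients are monotone, so
$$Q_t^\top x\le Q_T^\top x\le3R.$$
For a unit vector $u$, the subgradient inequalities at $x$ and $0$ give
$$Q_t^\top(u-x)\le H_t(u)-H_t(0)-P_t(0)^\top u\le2.$$
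The last step uses (4) at the origin. Thus $\|Q_t\|\le3R+2$. By Lem. 10(d), the difference tested in Step 5 is at most $30\epsilon+(3R+2)\rho\le6R\epsilon$. ∎

**Lemma 12 (Few Distinct Regions).** *In every round, $Z\le\bar Z$ for a deterministic $\bar Z\lesssim\epsilon^{-d/2}$.*

*Proof.* Consider the state after round $t\ge0$, and let $\bar H=H_t+\frac12\|\cdot\|^2$ on $\mathcal D$. For live $x$, put
$$M=\{v:x\pm v\in\mathcal D,\ J_t(v)+\|v\|^2\le2\epsilon\}.$$

*Step 1: $\frac14M\subseteq\mathcal C_t(x)\subseteq8M$.* The second inclusion follows from Lem. 10(b) and $\|v\|^2\le\epsilon$. In particular, $\Diamond/32\subseteq M/4$. The vertices of a lattice cube containing a point of $M/4$ therefore lie in $M/2$. They belong to $V_t(x)$ by Lem. 10(c), which proves the first inclusion.

*Step 2: a centered section.* For $p\in\mathbb R^d$, let $y_p$ minimize $\bar H(y)-p^\top y$ on $\mathcal D$. Define
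$$\Phi_p(y)=\bar H(y)-\bar H(y_p)-p^\top(y-y_p)\ge\tfrac12\|y-y_p\|^2.$$
Choose $p$ to minimize
$$\int_{\mathcal D}\big(\bar H(x)+\epsilon+p^\top(y-x)-\bar H(y)\big)_+dy.$$
This function is coercive because $x$ is interior. It is differentiable because $\bar H$ is strictly convex. Its gradient vanishes at $p$, which says that $x$ is the centroid of
$$S=\{\Phi_p\le\Phi_p(x)+\epsilon\}.$$

By (F4), $x\pm(y-x)/d\in S$ for $y\in S$. Hence $(S-x)/d\subseteq M$. Also, $x$ is a convex combination of $y_p$ and $x-(y_p-x)/d$, with weights $\frac1{d+1}$ and $\frac d{d+1}$. Thus $\Phi_p(x)\le\frac d{d+1}(\Phi_p(x)+\epsilon)$, so $\Phi_p(x)\le d\epsilon$.

For $v\in M$, we have $\Phi_p(x+v)+\Phi_p(x-v)\le2\Phi_p(x)+2\epsilon$. Therefore
$$\operatorname{vol}\{\Phi_p\le\epsilon\}\le d^d\operatorname{vol}M,\qquad x+M\subseteq\{\Phi_p\le(2d+2)\epsilon\}.\tag{6}$$

*Step 3: the slopes are bounded.* For $v=\pm\rho e_i$,
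$$p^\top v\le\bar H(x+v)-\bar H(x)+d\epsilon\le(P_t(x)+x)^\top v+(d+15)\epsilon.$$
The test in Step 5 of Alg. 2 and Lem. 10(d) give
$$\|P_t(x)-P_t(0)\|_\infty\le4(6R+30).\tag{7}$$
So $p$ lies in a ball of radius $O_d(1)$ about $P_t(0)$. Take a $\sqrt{\epsilon/2}$-net of this ball with $O_d(\epsilon^{-d/2})$ points. Let $q$ be a net point nearest to $p$.

*Step 4: one region per net point.* We have
$$\Phi_q(y)=\sup_{z\in\mathcal D}\big[\Phi_p(y)-\Phi_p(z)+(p-q)^\top(y-z)\big].$$
Split $y-z$ at $y_p$ and use $|(p-q)^\top(y-y_p)|\le\frac12\|p-q\|^2+\Phi_p(y)$, and likewise for $z$. This gives $\Phi_q\le2\Phi_p+\epsilon/2$. By symmetry, $\Phi_p\le2\Phi_q+\epsilon/2$.

Let $S_q=\{\Phi_q\le(4d+5)\epsilon\}$. By (6), $x+M\subseteq S_q$. Dilating about $y_q$ gives
$$\operatorname{vol}S_q\le(16d+20)^d\operatorname{vol}\{\Phi_q\le\epsilon/4\}=O_d(\operatorname{vol}M).$$
Put $W_q=S_q+16(S_q-S_q)$. Step 1 and (F4) yield
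$$x+2\mathcal C_t(x)\subseteq W_q,\qquad\operatorname{vol}W_q=O_d(\operatorname{vol}\mathcal C_t(x)),\qquad\operatorname{diam}W_q=O_d(\sqrt\epsilon).$$

*Step 5: the total mass.* Consider the live points assigned to $q$. The laws of their counters $A(x,v)$ are all dominated by $O_d(\lambda^{-2d})$ times the uniform law on $W_q^2$. Their anchors $a_N(x)$ take $O_d(1)$ values. For each value $a$, the laws of $A'(x)$ are dominated by $O_d(\lambda^{-d})\,\delta_a\otimes\mathrm{Unif}(W_q)$.

All these segments have $w\lesssim1$. Summing over $q$, they contribute $\lesssim\epsilon^{-d/2}$ to $Z$.

At level $i$ there are $O_d(2^{id})$ edges, of length $O_d(2^{-i})$. Since $d\ge2$, the edges contribute
$$\lesssim\sum_{i\le N}2^{id}(1+4^{-i}/\epsilon)\lesssim\epsilon^{-d/2}.\qquad∎$$

### B.3 Error Analysis: Proof of Thm. 4

*Proof of Prop. 9.* Applying Lems. 10–12 round by round shows that the pass never aborts.

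Let $x$ be live at the end. By (7), $\|P_T(x)\|=O_d(1)$, so $H_T(x)\le H_T(0)+O_d(1)$. Hence $H_T-H_T(x^*)=O_d(1)$ on $\operatorname{conv}(\{x\}\cup\mathcal B)$.

For each edge of $x$, it follows that $\sum_s\gamma_{h_s}=\gamma_{H_T}=O_d(1)$. For $A'(x)$, (4) bounds the corresponding sum by $\sum_sg_s(a_N(x)-x)+\tilde J_T(0)=O_d(1)$. These constants do not depend on $C_1$.

Choose $C_1$ so that the right sides of (3) for these $N+1$ counters total at most $\epsilon$. The sums on the left telescope to $H_T(x)-H_T(0)+\sum_s\mathbf Eg_s(U_s)$. The last term lies in $[0,\epsilon/2]$. Thus
$$|\hat H(x)-(H_T(x)-H_T(0))|\le2\epsilon.$$

By Lem. 11, $\mathcal S$ contains every good point, and $H_T\le H_T(x^*)+12\epsilon$ on $\mathcal S$. In particular, $\mathcal S$ contains a lattice cube around each of $y_1=(1-\epsilon)x^*$ and $y_2=(1-2\epsilon)x^*$.

Write $E'=c'+A''\mathcal B$. By (F3), $y_1,y_2\in c'+dA''\mathcal B$. Therefore $x^*=2y_1-y_2\in c'+3dA''\mathcal B$. ∎

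*Proof of Thm. 4.* Start with the John ellipsoid of $\mathcal D$ and $\Delta_0=2$. Put $n=BT/\Gamma$ and $\beta=d/(d+4)$.

In pass $j$, let $\epsilon_j=(n\Delta_{j-1}^2)^{-2/(d+4)}$. Run Alg. 2 if $\epsilon_j\le1/12$, and otherwise keep the current bracket. In both cases,
$$\sqrt n\,\Delta_j\le12(\sqrt n\,\Delta_{j-1})^\beta.$$
Hence $\Delta_K\le2\cdot12^{(d+4)/4}n^{-\alpha_K}$.

Output the center of the last ellipsoid. Failures add at most $2K/T^2\le2(BT)^{-1/2}$ to the expected error. ∎

### B.4 Lower Bound: Proof of Thm. 5

We use nested perturbations, as Duchi et al. (2018) do for batched queries. Here each scale belongs to a different group of users, and the groups arrive from finest to coarsest.

**The instance.** Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to 1 on $\mathcal B_d(1/2)$ and 0 outside $\mathcal B$. For $\|w\|\le1$, let $\varphi_w(y)=\chi(y)w^\top y$. Then $|\varphi_w|\le1$. Its gradient norm and Hessian operator norm are bounded by an absolute constant $C_0\ge1$.

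Put $\mu=1/(8C_0K)$ and $n=BKT$. Define radii by
$$r_0=1,\qquad r_i^{d+4}=(\mu r_{i-1})^d/n.$$
They are nonincreasing, and $r_K^2=(\mu^d/n)^{\alpha_K}$.

Independently draw $w_0,\dots,w_{K-1}$ uniformly from $\mathcal B$, and $w_K$ uniformly from $\{\pm e_1\}$. Set $c_0=0$ and $c_{i+1}=c_i+\mu r_iw_i$.

Split the users into consecutive groups that arrive in the order $K,K-1,\dots,0$. Group $i$ holds a fraction $\pi_i\ge1/(4K)$ of the users and has loss
$$f^{(i)}(x)=\tfrac14\|x\|^2-\delta_i(x),\qquad\delta_i(x)=\frac{\mu r_i^2}{2\pi_i}\,\varphi_{w_i}\Big(\frac{x-c_i}{r_i}\Big).$$
Since $\mu/(2\pi_i)\le1/(4C_0)$, these losses are 1-Lipschitz on $\mathcal B$ and satisfy the stated Hessian bounds. Also $|\delta_i|\le r_i^2/4$.

For every $i$, $\|c_{K+1}-c_i\|\le(K+1)\mu r_i\le r_i/4$. All cutoffs therefore equal 1 near $c_{K+1}$, and
$$\nabla F(c_{K+1})=\tfrac12c_{K+1}-\tfrac12\sum_i\mu r_iw_i=0.$$
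Thus $x^*=c_{K+1}$ and $F(x)-F(x^*)\ge\frac18\|x-x^*\|^2$.

**A comparison game.** Let $\mathbf P$ be the joint law of the instance, the transcript and the output. Define $\mathbf Q$ in the same way, except that in pass $j$ the groups $i\ge j$ respond according to $\frac14\|x\|^2$.

Under $\mathbf Q$, the vector $w_K$ is never used. Hence
$$\mathbf Q(\|\hat x-x^*\|\ge\mu r_K)\ge\tfrac12.\tag{8}$$

A visit consists of $B$ successive logit choices. In the ranking model it consists of $m$, and we take $B=m$. Consider a choice made by group $i\ge j$ in pass $j$, and let $y$ be the chosen arm. Given the instance and the past, its KL divergence from $\mathbf Q$ to $\mathbf P$ is
$$\log\mathbf E_{\mathbf Q}e^{\delta_i(y)}-\mathbf E_{\mathbf Q}\delta_i(y)\le\mathbf E_{\mathbf Q}\delta_i(y)^2.$$
All other choices contribute zero.

Under $\mathbf Q$, the transcript up to and including $y$ depends on the instance only through $w_0,\dots,w_{j-2}$. Indeed, earlier passes used the true losses only of groups $0,\dots,j-2$, and group $j-1$ has not yet arrived in pass $j$.

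It follows that $w_{i-1}$ is independent of $(y,c_{i-1})$. Therefore
$$\mathbf Q(\|y-c_i\|\le r_i)\le\Big(\frac{r_i}{\mu r_{i-1}}\Big)^d=\frac1{nr_i^4}.$$
Each choice thus contributes at most $1/(16n)$ on average. There are at most $n$ choices, so the chain rule gives $\mathrm{KL}(\mathbf Q\|\mathbf P)\le1/16$.

By Pinsker's inequality, the event in (8) has $\mathbf P$-probability at least $1/4$. Some instance consequently has
$$\mathrm{Err}\ge\frac{\mu^2r_K^2}{32}=\frac{\mu^{2+d\alpha_K}}{32}(BKT)^{-\alpha_K}.$$
The theorem follows from $\alpha_K\le1/2$ and $d\alpha_K\le2K$. ∎

*Proof of Corollary 6.* Let $K_0=\log\log T/\log(1+4/d)$. For $K=\lceil K_0\rceil$, we have $T^{-\alpha_K}\le\sqrt{e/T}$, so Thm. 4 gives the required error.

For fixed $c>0$ and $K\le(1-c)K_0$, we have $T^{-\alpha_K}\ge T^{-1/2}\exp(\frac12(\log T)^c)$. Thm. 5 then excludes that error for large $T$. ∎

## C SOME USEFUL RESULTS

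**(F1) Online gradient descent.** If $x_{s+1}=\Pi_{\mathcal D}(x_s-\eta g_s)$, then for every $u\in\mathcal D$,
$$\sum_sg_s^\top(x_s-u)\le\frac{\|x_1-u\|^2}{2\eta}+\frac\eta2\sum_s\|g_s\|^2.$$

**(F2) Divergence theorem.** For Lipschitz $h$ on $\mathcal B$, $d\,\mathbf E[h(u)u]=\mathbf E\nabla h(V)$. Here $u$ is uniform on the unit sphere and $V$ is uniform on $\mathcal B$.

**(F3) John's theorem.** If $c+A\mathcal B$ is the maximal-volume ellipsoid in a convex body $S\subset\mathbb R^d$, then $S\subseteq c+dA\mathcal B$.

**(F4) Minkowski's centroid inclusion.** If $x$ is the centroid of a convex body $S\subset\mathbb R^d$, then $-(S-x)\subseteq d(S-x)$.

**(F5) Markov's polynomial inequality.** A polynomial of degree at most $L$ satisfies $\max_{[0,1]}|P'|\le2L^2\max_{[0,1]}|P|$.

**(F6) Freedman's inequality.** Suppose a martingale $S_n$ starts at zero, has increments bounded by $b$, and has total conditional variance at most $V$. Then
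$$\Pr\big(\max_n|S_n|\ge u\big)\le2\exp\Big(-\frac{u^2}{2V+2bu/3}\Big).$$

**(F7) Spherical caps.** If $v$ is uniform on the unit sphere of $\mathbb R^n$ and $\|x\|\le1$, then $\Pr(|v^\top x|\ge s)\le2e^{-ns^2/2}$ for $0\le s<1$.
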